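# A One-Step Proof of Linear Speedup for Distributed SGD with Sparse and Quantized Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Agrawal showed that distributed SGD on non-convex objectives keeps its $\mathcal O(1/\sqrt{MK})$ rate under sparse parameter averaging and under periodic quantized averaging (PQASGD). Their proofs, like the shorter ones found later for special cases, expand the disagreement among nodes into past gradients and estimate the resulting sums. We give a proof that examines a single iteration. Each coordinate gets a countdown timer, and we add to the objective the squared change that has not yet been sent, weighted by an affine function of the timer. In expectation, communication does not increase this potential, and a local update decreases it as ordinary SGD would. Both theorems follow from this one inequality, with their stated hypotheses and constants. The proof also allows the transmitted coordinates to be chosen from the observed gradients.

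## 1 Introduction

Nodes that train a model together can save bandwidth by sending few coordinates, by sending rarely, or by sending few bits. Jiang and Agrawal [1] analyzed these strategies for the problem

$$\min_{x\in\mathbb R^N} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where node $i$ samples gradients of a smooth, possibly non-convex function $f_i$. Their main results are their Theorem 1, on sparse parameter averaging, and their Theorem 3, on PQASGD. Each gives the rate $\mathcal O(1/\sqrt{MK})$ for $K$ iterations with total mini-batch size $M$. Neither assumes bounded gradients or shared data.

The difficulty is that the local models drift apart between communications. After a descent inequality for the average model, the established argument takes four further steps:

1. Expand the drift into the gradients taken since the last communication.
2. Bound the noise in this sum by orthogonality across iterations, and bound its mean separately.
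3. Sum over time, reorder the double sum, and solve an inequality that has the total drift on both sides.
4. With quantization, repeat the expansion for the transmitted message and substitute the drift bound into it.

**Contributions** We replace these four steps by one scalar inequality, (12) below, which is Young's inequality applied to two consecutive weights of a potential. The last weight is the cost of quantization, so the quantization error is paid for by the term that the potential loses when a coordinate is sent. Neither the drift nor the size of a message is ever bounded on its own. The only tools are Young's inequality and the quadratic upper bound for smooth functions.

The result is a single bound (Theorem 1). Substituting into it gives both theorems of [1] at full strength (Corollaries 1 and 2). Since step 2 is gone, selection rules that depend on the data need no extra argument. All proofs are in Supplement A.

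## 2 Related Work

**Periodic and Sparse Averaging** Descent inequalities for the average model are standard [2, 3, 4, 5], and our (11) is one of them. The simplest earlier proof we know under the assumptions of [1] is that of Yu, Jin and Yang [6] with momentum set to zero. It covers periodic averaging of the whole model, without quantization, and uses a separate bound on the summed drift. Our (14) is a sharper form of their Lemma 2. Lee *et al.* [7] analyze a fixed rotation through blocks of coordinates. Maziane *et al.* [8] treat random masks that are independent of the data, assuming bounded second moments. Separate drift lemmas are still used in recent analyses of federated averaging under other assumptions [9].

**Quantized Averaging** FedPAQ [10] and FedCOM [11] extend PQASGD and are analyzed for identically distributed data. For heterogeneous data, [11] adds gradient tracking to the algorithm. These results do not contain Theorem 3 of [1].

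**Time-Dependent Potentials** The idea of a weight that runs down between resets is not ours. Reddi *et al.* [12] use it for non-convex SVRG. The analyses of SCAFFOLD and Mime under Hessian similarity [13, 14] add to the loss a drift term whose weight decays geometrically within a round. Lyapunov functions with timers are also established in sampled-data control [15]. What we add is one timer per coordinate, an affine weight that ends at the cost of quantization, and the observation that this proves the theorems of [1] in one step.

## 3 Analysis of Sparse and Quantized Communication

### 3.1 Notation and Assumptions

**Notation**

- $m$ is the mini-batch size of one node, $M=nm$, and $\gamma>0$ is the learning rate.
- $f^*=\inf f>-\infty$ and $\Delta=f(x_0)-f^*$, where $x_0$ is the common initial point.
- $\|\cdot\|$ is the Euclidean norm of a vector.
- For $U=[u_1,\dots,u_n]$, we write $\bar u=\frac1n\sum_i u_i$ and $\|U\|^2=\frac1n\sum_i\|u_i\|^2$.
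- $V(U)=\frac1n\sum_i\|u_i-\bar u\|^2=\|U\|^2-\|\bar u\|^2$ is the variance among nodes.

**Assumptions** These are the assumptions of [1].

- Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.
- A sample gradient at node $i$ is unbiased for $\nabla f_i$ and has variance at most $\sigma^2$.
- $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $x$.
- The quantizer satisfies $\mathbb E\,Q(v)=v$ and $\mathbb E\|Q(v)-v\|^2\le q\|v\|^2$ for all $v$.
- Every sample and every call to $Q$ uses fresh, independent randomness.

Some displays in [1] omit expectation signs that their proofs use. We write them throughout.

### 3.2 A Common Procedure

We store the model of node $i$ as $x_i=y+u_i$, where $y$ is shared and $u_i$ is the change that the node has not yet sent.

---

**Algorithm 1** SGD with sparse and quantized communication

**Require:** $y=x_0$ and $u_1=\dots=u_n=0$. For $j=0,\dots,K-1$:

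1. *Local update.* Node $i$ computes a mini-batch gradient $g_i$ at $x_i=y+u_i$ and sets $u_i\leftarrow u_i-\gamma g_i$.
2. *Communication.* A common set of coordinates is selected, with coordinate projection $\mathcal P_j$. Set
$$y\leftarrow y+\frac1n\sum_{i=1}^n Q(\mathcal P_ju_i),\qquad\text{then}\qquad u_i\leftarrow(\mathcal I-\mathcal P_j)u_i .$$

---

The selection may be empty, and it may depend on everything observed so far, including the current gradients. We require only that, for an integer $p\ge1$,

$$\text{each coordinate is selected at least once in any }p+1\text{ consecutive iterations.} \tag{2}$$

This is condition (8) of [1] as displayed there. Their text asks for $p$ consecutive iterations, which implies (2).

**Convergence Rate** Let $\bar x_j$ be the average model at the start of iteration $j$. Put $\ell=L$ if $n\ge2$. Put $\ell=0$ if $n=1$, since a single node has no disagreement.

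**Theorem 1.** *Suppose that the assumptions in §3.1 and condition (2) hold, and let*

$$\alpha=4p^2\ell^2\gamma^2+\frac{4pqL\gamma}{n}.$$

*If $L\gamma+\alpha\le1$, then Algorithm 1 satisfies*

$$\frac1K\sum_{j=0}^{K-1}\mathbb E\|\nabla f(\bar x_j)\|^2\le\frac{2\Delta}{\gamma K}+\frac{L\gamma\sigma^2}{M}+\frac{\alpha\sigma^2}{2pm}+\frac{\alpha\varsigma^2}{1-\alpha}. \tag{3}$$

### 3.3 Sparse Parameter Averaging

Let $Q$ be the identity, so $q=0$. Communication then replaces $x_i$ by $\mathcal P_j\bar x+(\mathcal I-\mathcal P_j)x_i$, which is Algorithm 1 of [1].

**Corollary 1** (Theorem 1 of [1])**.** *Under the assumptions in §3.1 and condition (2), if $6np^2L^2\gamma^2<1$, then sparse parameter averaging satisfies*

$$\frac1K\sum_{j=0}^{K-1}\mathbb E\|\nabla f(\bar x_j)\|^2\le\frac{2\Delta}{\gamma K}+\frac{L\gamma\sigma^2}{M}+\frac{pn^2L^2\gamma^2\sigma^2}{M}+3np^2L^2\gamma^2\varsigma^2. \tag{4}$$

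The bound in [1] has the same four terms, multiplied by factors $D_1,D_2\ge1$.

**Adaptive Selection** Threshold rules are among the strategies that motivate [1]. Under such a rule, whether a noise term is still unsent depends on the noise itself, so the surviving terms need not be orthogonal across iterations. Our proof never compares two iterations, and so it covers any such rule that obeys (2).

**Linear Speedup** Take $\gamma=\theta\sqrt{M/K}$ with $\theta>0$. For $K\ge12Mp^2\theta^2L^2$ we have $\alpha\le1/3$ and $L\gamma<1/3$, and the right side of (3) is at most

$$\frac{2\theta^{-1}\Delta+\theta L\sigma^2}{\sqrt{MK}}+\frac{2np\theta^2L^2\sigma^2+6Mp^2\theta^2L^2\varsigma^2}{K}.$$

The threshold on $K$ and the $1/K$ term are both $n$ times smaller than in Corollary 1 of [1]. For periodic averaging, this order was already obtained in [6].

## 4 Periodic Quantized Averaging

Let $\mathcal P_j=\mathcal I$ when $p$ divides $j+1$, and $\mathcal P_j=0$ otherwise. Then $y$ is the model at the last synchronization. Since $Q(0)=0$, the procedure is PQASGD, Algorithm 2 of [1].

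**Corollary 2** (Theorem 3 of [1])**.** *Under the assumptions in §3.1, let $q>0$ and $\gamma=\theta\sqrt{M/K}$ with $\theta>0$. Then PQASGD satisfies*

$$\frac1K\sum_{j=0}^{K-1}\mathbb E\|\nabla f(\bar x_j)\|^2\le\frac{2\theta^{-1}\Delta+(1+3q)L\theta\sigma^2+12qpmL\theta\varsigma^2}{\sqrt{MK}} \tag{5}$$

*whenever*

$$K\ge M\theta^2\max\left\{\frac{\big(\sqrt{(n^2pL)^2+12np^2q^2(1+L^2)}+n^2pL\big)^2}{4q^2},\ \frac{144L^2q^2p^2}{n^2},\ L^2\right\}. \tag{6}$$

Condition (6) is exactly that of [1], whose bound has the larger coefficient $2(1+2q)$ in place of $1+3q$. The derivation in [1] applies $D\le2$ to their (73), which gives $4\theta^{-1}\Delta$ in the first term. Corollary 2 confirms the coefficient $2\theta^{-1}$ that they state.

## 5 Conclusion

One potential, checked over one iteration, proves the convergence theorems of [1] for sparse parameter averaging and for PQASGD. The communication schedule enters the proof only through the fact that no timer becomes negative.

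# Supplemental Materials

## A Proofs

Two elementary inequalities are used.

**Inequality 1.** Since $\nabla f$ is $L$-Lipschitz, $f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac L2\|z\|^2$. So for a random $z$ with mean $\mu$,

$$\mathbb Ef(x+z)-f(x)\le\langle\nabla f(x),\mu\rangle+\frac L2\|\mu\|^2+\frac L2\mathbb E\|z-\mu\|^2. \tag{7}$$

**Inequality 2** (Young)**.** For $0\le s<t$,

$$s\|v+z\|^2\le t\|v\|^2+\frac{st}{t-s}\|z\|^2, \tag{8}$$

because the right side minus the left side is $\|(t-s)v-sz\|^2/(t-s)$.

***Proof of Theorem 1.*** Give each coordinate $c$ a timer $r_c$. It starts at $p+1$, drops by one at each local update, and returns to $p+1$ when $c$ is selected. By (2), it is never negative. When $r_c=p+1$, we have $u_{i,c}=0$ for all $i$. Set

$$\kappa=\frac{qL}{n\gamma},\qquad \delta=\ell^2+\frac\kappa p,\qquad w(r)=\kappa+r(\ell^2+\delta), \tag{9}$$

so that $w(p)=2p\delta$ and $\alpha=4p^2\gamma^2\delta$. The potential is

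$$\Phi=\underbrace{\frac2\gamma\big(f(\bar x)-f^*\big)}_{=:T_1}+\underbrace{\frac1n\sum_{i=1}^n\sum_{c=1}^N w(r_c)\,u_{i,c}^2}_{=:T_2}\ \ge\ 0. \tag{10}$$

For each half of an iteration, we condition on everything before it and use a prime for the value after it.

**Communication.** Condition also on the selection $\mathcal P$. The average model moves by $\frac1n\sum_i\big(Q(\mathcal Pu_i)-\mathcal Pu_i\big)$. This has mean zero and, by independence, variance at most $\frac qn\|\mathcal PU\|^2$. By (7), $T_1$ rises in expectation by at most $\kappa\|\mathcal PU\|^2$. The selected entries of $U$ become zero and every weight is at least $\kappa$, so $T_2$ falls by at least $\kappa\|\mathcal PU\|^2$. Hence $\mathbb E\Phi'\le\Phi$.

**Local update.** Let $h_i=\nabla f_i(x_i)$ and $b_i=h_i-\nabla f_i(\bar x)$, the columns of $H$ and $B$. The average model moves by $-\gamma\bar g$, where $\bar g$ has mean $\bar h=\nabla f(\bar x)+\bar b$ and variance at most $\sigma^2/M$. Since $2\langle\nabla f(\bar x),\bar h\rangle=\|\nabla f(\bar x)\|^2+\|\bar h\|^2-\|\bar b\|^2$, (7) gives

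$$\mathbb ET_1'-T_1\le-\|\nabla f(\bar x)\|^2-(1-L\gamma)\|\bar h\|^2+\|\bar b\|^2+\frac{L\gamma\sigma^2}{M}. \tag{11}$$

For an entry $v=u_{i,c}$ with timer $r$, and any real $z$,

$$w(r-1)(v+z)^2\le\big(w(r)-\ell^2\big)v^2+4p^2\delta z^2. \tag{12}$$

Indeed, we may assume $\delta>0$, as otherwise both sides vanish. If $r\le p$, apply (8) with $s=w(r-1)$ and $t=w(r)-\ell^2=s+\delta$, both of which are at most $2p\delta$. If $r=p+1$, then $v=0$ and the left side is $2p\delta z^2$.

The updated entry has second moment $(u_{i,c}-\gamma h_{i,c})^2+\gamma^2\operatorname{Var}(g_{i,c})$, and its new weight is at most $2p\delta$. The variances therefore contribute at most $2p\delta\gamma^2\sigma^2/m=\alpha\sigma^2/(2pm)$ to $\mathbb ET_2'$. Summing (12) with $z=-\gamma h_{i,c}$ gives

$$\mathbb ET_2'-T_2\le-\ell^2\|U\|^2+\alpha\|\bar h\|^2+\alpha V(H)+\frac{\alpha\sigma^2}{2pm}. \tag{13}$$

Next, $h_i-\bar h=(b_i-\bar b)+(\nabla f_i(\bar x)-\nabla f(\bar x))$. Apply (8) with $s=\alpha$ and $t=1$, and average over $i$, to get $\alpha V(H)\le V(B)+\frac{\alpha}{1-\alpha}\varsigma^2$. Smoothness gives $\|\bar b\|^2+V(B)=\|B\|^2\le L^2V(U)\le\ell^2\|U\|^2$. Thus

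$$\|\bar b\|^2+\alpha V(H)\le\ell^2\|U\|^2+\frac{\alpha\varsigma^2}{1-\alpha}. \tag{14}$$

Add (11) and (13), and use (14). The terms in $\|U\|^2$ cancel, and the coefficient of $\|\bar h\|^2$ is $L\gamma+\alpha-1\le0$. Therefore

$$\mathbb E\Phi'-\Phi\le-\|\nabla f(\bar x)\|^2+\frac{L\gamma\sigma^2}{M}+\frac{\alpha\sigma^2}{2pm}+\frac{\alpha\varsigma^2}{1-\alpha}.$$

Take full expectations and sum over both halves of the $K$ iterations. Since $\Phi$ starts at $2\Delta/\gamma$ and is never negative, (3) follows. $\square$

It remains to substitute the hypotheses of [1]. In both cases we use $\ell^2\le nL^2/2$, which holds for every $n\ge1$.

***Proof of Corollary 1.*** Here $q=0$, so $\alpha\le2np^2L^2\gamma^2<1/3$. Also $L\gamma<1/2$, so Theorem 1 applies. Insert $\alpha/(2pm)\le pn^2L^2\gamma^2/M$ and $\alpha/(1-\alpha)\le3np^2L^2\gamma^2$ into (3). $\square$

***Proof of Corollary 2.*** Let $\beta=pqL\gamma/n$. The first entry of the maximum in (6) is at least $(n^2pL/q)^2$. So $pL\gamma\le q/n^2$, and hence $np^2L^2\gamma^2\le\beta$. The second entry gives $\beta\le1/12$. Thus $\alpha\le2\beta+4\beta\le1/2$ and $L\gamma\le\sqrt\beta<1/2$, and Theorem 1 applies. Insert

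$$\frac{\alpha}{2pm}\le\frac{3qL\gamma}{M},\qquad\frac{\alpha}{1-\alpha}\le12\beta=\frac{12qpmL\gamma}{M},\qquad\gamma=\theta\sqrt{M/K}$$

into (3). $\square$

## B Gradient Quantization Alone

Theorem 2 of [1] involves no drift, and its original proof already takes one step. We claim no simplification of it, but note that the same potential gives it.

Send every coordinate in every iteration, using the quantizer $v\mapsto-\gamma Q(-v/\gamma)$, which is unbiased with the same $q$. Take the constant weight $w=\kappa$ in (10). Communication again does not increase $\Phi$ in expectation. Each local update starts from $U=0$, so $\bar b=0$ and $\bar h=\nabla f(\bar x)$ in (11), and

$$\mathbb ET_2'\le\frac{qL\gamma}{n}\Big(\|\nabla f(\bar x)\|^2+\varsigma^2+\frac{\sigma^2}{m}\Big).$$

Adding (11) and summing over the iterations gives

$$\Big(2-\big(1+\tfrac qn\big)L\gamma\Big)\frac1K\sum_{j=0}^{K-1}\mathbb E\|\nabla f(\bar x_j)\|^2\le\frac{2\Delta}{\gamma K}+\frac{(1+q)L\gamma\sigma^2}{M}+\frac{qL\gamma\varsigma^2}{n}.$$

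For $(1+q/n)L\gamma<2$, this is exactly their bound.
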